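\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,mathtools}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spanop}{span}
\DeclareMathOperator{\re}{Re}
\newcommand{\V}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\Qrb}{Q_{\mathrm{rb}}}
\newcommand{\Qpt}{Q_{\mathrm{pt}}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}

\title[Sharp error bounds for the Taylor-RBM]{Sharp Error Bounds for the Taylor-Reduced Basis Method: Exact Worst-Case Constants for Affine Hermitian Eigenvalue Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

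\begin{abstract}
This paper determines the worst-case accuracy of the Taylor-reduced basis method (Taylor-RBM) for the $M$ lowest eigenvalues of a Hermitian family $A_0+\sum_i\mu_iA_i$. Let $\gamma$ be the gap above this cluster at $\mu=0$, and let $\delta$ be the norm of the perturbation. For every derivative order $n$, we prove that the leading terms, as $\mu\to0$, of the errors in the eigenprojector and in the Ritz-value sum are at most $2(\delta/2\gamma)^{n+1}$ and $4M\gamma(\delta/2\gamma)^{2n+2}$. We construct families that attain both bounds. No approximation of the projector from the same offline data has a smaller worst-case constant, and that of classical perturbation theory is larger by a factor of order $4^n/\sqrt{n+1}$. For fixed $q=2\delta/\gamma<1$, the worst-case projector error decays in $n$ with the exact geometric rate $(1-\sqrt{1-q})/(1+\sqrt{1-q})$.
\end{abstract}

\maketitle

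\section{Introduction}\label{sec:intro}

Let $A_0,\dots,A_d\in\mathbb{C}^{N\times N}$ be Hermitian. We study the family
\begin{equation}\label{eq:family}
A(\mu)=A_0+\mu_1A_1+\dots+\mu_dA_d,\qquad \mu\in\mathbb{R}^d,
\end{equation}
with reference parameter $\mu=0$. The word \emph{affine} always refers to this form. Denote the eigenvalues, counted with multiplicity, by $\lambda_1(\mu)\le\dots\le\lambda_N(\mu)$. Fix $1\le M<N$ and set
\[
\lambda_*\coloneqq\lambda_{M+1}(0),\qquad
\gamma_j\coloneqq\lambda_*-\lambda_j(0)\quad(j\le M),\qquad
\delta=\delta(\mu)\coloneqq\|A(\mu)-A_0\|.
\]
We assume throughout that $\gamma\coloneqq\gamma_M>0$. The eigenvalues inside the cluster may be multiple or far apart. Whenever $\lambda_M(\mu)<\lambda_{M+1}(\mu)$, we write $P(\mu)$ for the total eigenprojector of the $M$ lowest eigenvalues.

For $n\in\mathbb{N}_0$, the \emph{Taylor-reduced basis method} (Taylor-RBM), as formulated by Stamm and Zeng \cite{SZ26}, is the Rayleigh--Ritz method in
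\[
\V_n\coloneqq\spanop\{\ran P^{(\alpha)}:|\alpha|\le n\},\qquad
P^{(\alpha)}\coloneqq\partial^\alpha P(0)/\alpha!.
\]
Let $\Pi_n$ be the orthogonal projector onto $\V_n$ and let $\theta_1(\mu)\le\theta_2(\mu)\le\cdots$ be the Ritz values. Let $\Qrb(\mu)$ be the orthogonal projector onto the span of the first $M$ Ritz vectors, which is unique near $\mu=0$. It is shown in \cite[Sec.~4.1]{SZ26} that
\begin{equation}\label{eq:SZ}
\limsup_{\mu\to0}\frac{\|\Qrb(\mu)-P(\mu)\|}{|\mu|^{n+1}}
\le C_{\mathrm{rb}}\sum_{|\alpha|=n+1}\|\Pi_n^\perp P^{(\alpha)}\|,
\end{equation}
and that the Ritz-value sum converges with order $2n+2$. The factor $C_{\mathrm{rb}}$ involves the residual $\|\Pi_nA_0\Pi_n^\perp\|$ of the whole reduced space.

Classical perturbation theory (PT) has the same two orders. Any local advantage of the Taylor-RBM must therefore lie in the constants, and \eqref{eq:SZ} does not say how these depend on $n$, $M$, $d$ or $\|A_0\|$. We determine how far \eqref{eq:SZ} can be improved in terms of $\gamma$ and $\delta$. The answer is
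\begin{equation}\label{eq:main}
\|\Qrb(\mu)-P(\mu)\|\le2\Bigl(\frac{\delta}{2\gamma}\Bigr)^{n+1}+\bigO(|\mu|^{n+2}),
\end{equation}
and for all $n$, $M$ and $d$ there is a family for which equality holds.

The mechanism is easiest to see for $A_0=-\gamma uu^*$ with a unit vector $u$, and $d=M=1$. Then $\V_n$ is the Krylov space of $A_1$ and $u$, and the constant in \eqref{eq:main} comes from the monic Chebyshev polynomial. For general $A_0$, the derivatives of $P$ are sums of noncommuting products of the $A_i$ and of reduced resolvents, so polynomial filters are not available. We replace them by the Taylor coefficients of a matrix function on the unit disc. This function is assembled from resolvents with positive real part, which bounds its coefficients uniformly, and its first $n+1$ coefficients map into $\V_n$. It follows that the Krylov case has the largest error constant of all.

\subsection{Literature review and state-of-the-art}

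In physics, Rayleigh--Ritz approximation in a span of eigenvector derivatives is a form of \emph{eigenvector continuation} \cite{Fra18}, and it is used to resum many-body perturbation series \cite{Dem20}. Sarkar and Lee \cite{SL21} observed that it converges faster than PT. They attributed this to the removal of interference between nonorthogonal corrections, and predicted convergence ratios for model problems from computed derivatives. The bounds reviewed in \cite[Sec.~IV]{Dug24} compare the method with truncated or re-expanded power series, and so inherit the rates of these series.

Garrigue and Stamm \cite{GS24} gave a rigorous local analysis for one parameter, including the leading error term. Stamm and Zeng \cite{SZ26} treated clusters, several parameters and finite smoothness, and their experiments show an advantage over PT that grows with $n$. The constants in both works contain the first neglected derivatives. Recent estimates for Kolmogorov widths \cite{Sri26} and for snapshot spaces \cite{HN26} rest on polynomial approximation in a domain of holomorphy in the parameter.

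For the Lanczos and block Lanczos methods, Chebyshev bounds go back to Kaniel, Paige and Saad; see \cite{Kan66,Saa80}, and \cite{LZ15} for clusters. Proving sharpness by placing a spectrum at extremal points of a polynomial is also a known device \cite{Gre79,Li10}, and our model problem is of this kind. All these results concern Krylov spaces of a single matrix. We know of no earlier determination of the worst-case constant or rate of the Taylor-RBM for eigenvalue problems, even for $M=d=1$.

\subsection{Contributions}
For the lowest cluster of an affine family, we obtain the following.
\begin{itemize}
\item We prove \eqref{eq:main} and a corresponding bound for each Ritz value (Theorem~\ref{thm:leading}). All these constants are attained simultaneously (Theorem~\ref{thm:attained}).
\item We prove non-asymptotic bounds of Chebyshev type whenever $\lambda_j(\mu)<\lambda_*-\delta$ (Theorem~\ref{thm:finite}). For $2\delta<\gamma$, we determine the exact worst-case rate as $n\to\infty$ (Theorem~\ref{thm:rate}).
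\item We show that no other use of the offline data improves the projector constant (Theorem~\ref{thm:data}). For $d=1$, the best space of dimension $M(n+1)$ for a short interval improves it by exactly $2^n$ (Theorem~\ref{thm:width}). The worst-case constant of PT is larger than that of the Taylor-RBM by a factor of order $4^n/\sqrt{n+1}$ (Proposition~\ref{prop:PT}).
\end{itemize}

\subsection{Organisation of the manuscript}
Section~\ref{sec:gen} constructs the substitute for Chebyshev polynomials. Section~\ref{sec:upper} derives the error bounds. Section~\ref{sec:lower} contains the extremal examples, the lower bounds and the comparison with PT. Section~\ref{sec:conclusion} lists what remains open.

\subsection{General notations}
We abbreviate $m\coloneqq n+1$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and inequalities between Hermitian matrices refer to the semidefinite order. We write $\re F\coloneqq(F+F^*)/2$, and $\Pi^\perp\coloneqq I-\Pi$ for an orthogonal projector $\Pi$. For Hermitian $H$, we put $|H|\coloneqq(H^2)^{1/2}$ and $H_+\coloneqq(|H|+H)/2$. Constants in $\bigO$-terms may depend on $n$ and on the family. A \emph{worst-case constant} is the supremum, over families, of the coefficient of the leading error term.

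We use freely the min--max principle, Weyl's inequality $|\lambda_j(\mu)-\lambda_j(0)|\le\delta$, and the monotonicity of the matrix square root \cite{Bha97}.

\section{A Chebyshev-type generating function for the Taylor-RB space}\label{sec:gen}

This section first changes the spectral parameter. It then introduces the generating function and establishes the size and the ranges of its coefficients.

\subsection{Reduction to a pencil}\label{subsec:pencil}
Fix $\mu$ with $\delta(\mu)>0$; if $\delta(\mu)=0$, all errors vanish. Put
\[
B\coloneqq A_0-\lambda_*I,\qquad X\coloneqq(A(\mu)-A_0)/\delta .
\]
Then $\|X\|=1$ and $B+sX=A(s\mu/\delta)-\lambda_*I$. Write $P(s\mu/\delta)=\sum_ks^kP_k$ for small $s$. Each $P_k$ is a linear combination of the $P^{(\alpha)}$ with $|\alpha|=k$, so
\begin{equation}\label{eq:jet}
\Pi_n^\perp P(s\mu/\delta)=s^m\Pi_n^\perp P_m+\bigO(s^{m+1}).
\end{equation}
With respect to $\ran P_0\oplus\ran P_0^\perp$, we have
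\[
B=(-D)\oplus C,\qquad D\ge\gamma I,\qquad C\ge0 .
\]

For complex $w$ with $|w|<1$, define
\[
S(w)\coloneqq\frac{(1+w^2)I+2wX}{1-w^2}
=\frac{1+w}{1-w}\,\frac{I+X}{2}+\frac{1-w}{1+w}\,\frac{I-X}{2}.
\]
The second expression shows that $\re S(w)>0$. For real $s$ and $\ell>|s|$, direct substitution gives
\begin{equation}\label{eq:joukowski}
sX+\ell I=\sigma S(w),\qquad\text{where}\quad
\sigma\coloneqq\sqrt{\ell^2-s^2},\quad w\coloneqq\frac{s}{\ell+\sigma}.
\end{equation}
Hence an eigenvector $u$ of $B+sX$ with eigenvalue $-\ell<-|s|$ satisfies $Bu=-\sigma S(w)u$.

\subsection{The generating function and its coefficients}
For $a>0$ and $|w|<1$, we set
\begin{equation}\label{eq:G}
G(w)\coloneqq\frac1{2\pi}\int_{\mathbb{R}}\bigl(B+\ii tS(w)\bigr)^{-1}B\,\frac{\mathrm{d}t}{a+\ii t}.
\end{equation}
This is a weighted variant of the resolvent integral for the matrix sign function \cite[Chap.~5]{Hig08}. Preserving a positive real part under such integrals is an idea familiar from Drury's geometric mean \cite{Dru15}. The weight $(a+\ii t)^{-1}$ is what produces the optimal constants.

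\begin{lemma}[Uniform coefficient bound]\label{lem:coeff}
The function $G(w)=\sum_{k\ge0}w^kG_k$ is holomorphic in the unit disc, and
\begin{equation}\label{eq:coeff}
\bigl\|(|B|+aI)^{1/2}G_kx\bigr\|\le\bigl\||B|^{1/2}x\bigr\|
\qquad\text{for all }k\ge1,\ x\in\mathbb{C}^N .
\end{equation}
\end{lemma}

This inequality takes the place of the bound $|T_k|\le1$ for the Chebyshev polynomials on $[-1,1]$.

\begin{proof}
We first recall Carath\'eodory's inequality in matrix form. Let $F(w)=\sum_kw^kF_k$ be holomorphic in the disc with $\re F\ge0$. For $k\ge1$ and $0<r<1$,
\[
r^kF_k=\frac1\pi\int_0^{2\pi}e^{-\ii k\varphi}\re F(re^{\ii\varphi})\dd\varphi .
\]
The Cauchy--Schwarz inequality, the mean value property and $r\uparrow1$ yield
\begin{equation}\label{eq:cara}
|y^*F_kx|\le2\,\bigl(y^*(\re F_0)y\bigr)^{1/2}\bigl(x^*(\re F_0)x\bigr)^{1/2}.
\end{equation}

For real $t\ne0$, the matrix $S(w)-\ii B/t$ has positive definite real part. Its inverse $F(w)$ therefore exists and has positive definite real part as well. With $N_t\coloneqq(B^2+t^2I)^{-1/2}$, we have
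\[
\re F(0)=t^2N_t^2,\qquad
\bigl(B+\ii tS(w)\bigr)^{-1}B=\frac{F(w)B}{\ii t}\eqqcolon\sum_{k\ge0}w^kK_k(t).
\]
By \eqref{eq:cara},
\begin{equation}\label{eq:K}
|y^*K_k(t)x|\le2|t|\,\|N_ty\|\,\|N_tBx\|\qquad(k\ge1).
\end{equation}
Thus $\|K_k(t)\|\le2\min\{1,\|B\|/|t|\}$, and this also holds for $K_0(t)=(B+\ii tI)^{-1}B$. So \eqref{eq:G} converges absolutely and may be integrated term by term.

For real $b$, one has
\[
\int_{\mathbb{R}}\frac{t^2\dd t}{(a^2+t^2)(b^2+t^2)}=\frac{\pi}{a+|b|},\qquad
\int_{\mathbb{R}}\frac{b^2\dd t}{b^2+t^2}=\pi|b| .
\]
Together with \eqref{eq:K} and the Cauchy--Schwarz inequality, this gives
\begin{align*}
|y^*G_kx|
&\le\frac1\pi\Bigl(\int_{\mathbb{R}}\frac{t^2\|N_ty\|^2}{a^2+t^2}\dd t\Bigr)^{1/2}
\Bigl(\int_{\mathbb{R}}\|N_tBx\|^2\dd t\Bigr)^{1/2}\\
&=\bigl\|(|B|+aI)^{-1/2}y\bigr\|\,\bigl\||B|^{1/2}x\bigr\| ,
\end{align*}
which is equivalent to \eqref{eq:coeff}.
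\end{proof}

Next we compute the action of $G$ on eigenvectors. Suppose that $Bu=-\sigma S(w)u$ with $\sigma\in\mathbb{R}$. Then $(B+\ii tS(w))^{-1}Bu=\sigma(\sigma-\ii t)^{-1}u$ for $t\neq0$, and the residue theorem gives
\begin{equation}\label{eq:filter}
G(w)u=\frac{\sigma}{\sigma+a}\,u\quad\text{if }\sigma>0,
\qquad G(w)u=0\quad\text{if }\sigma\le0 .
\end{equation}

\begin{lemma}[Connection with the Taylor-RB space]\label{lem:range}
We have $\ran G_k\subseteq\V_n$ for $0\le k\le n$. Moreover,
\begin{equation}\label{eq:first}
\Pi_n^\perp P_m=\Pi_n^\perp G_m(I+aD^{-1})(2D)^{-m}\qquad\text{on }\ran P_0 .
\end{equation}
\end{lemma}

\begin{proof}
By Rellich's theorem \cite[Chap.~2, \S6]{Kat76}, the eigenvalues and an orthonormal eigenbasis of a Hermitian pencil can be chosen real-analytic in $s$. Let $(-\ell_j(s),v_j(s))$, $j\le M$, be the analytic eigenpairs of $B+sX$ with $\ell_j(0)=\gamma_j$. In particular, $Dv_j(0)=\gamma_jv_j(0)$.

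Insert $\ell=\ell_j(s)$ into \eqref{eq:joukowski}. The resulting map $s\mapsto w$ has an analytic local inverse $s_j(w)=2\gamma_jw+\bigO(w^2)$. For small real $w$, the vectors $y_j(w)\coloneqq v_j(s_j(w))$ therefore satisfy
\[
By_j(w)=-\sigma_j(w)S(w)y_j(w),\qquad\sigma_j(w)=\gamma_j+\bigO(w),
\]
and their Gram matrix is $I+\bigO(w)$. By \eqref{eq:jet},
\begin{equation}\label{eq:y}
\Pi_n^\perp y_j(w)=(2\gamma_jw)^m\,\Pi_n^\perp P_mv_j(0)+\bigO(w^{m+1}).
\end{equation}

For real $w$, the matrix $S(w)$ is Hermitian and positive definite. So $-S(w)^{-1}B$ is diagonalizable with real eigenvalues, and by Sylvester's law of inertia exactly $M$ of them are positive. The corresponding eigenspaces are thus spanned by the $y_j(w)$, and \eqref{eq:filter} shows that
\[
\ran G(w)=\spanop\{y_1(w),\dots,y_M(w)\}.
\]
Since $G$ is bounded near $0$, \eqref{eq:y} implies $\Pi_n^\perp G(w)=\bigO(w^m)$. This is the first assertion.

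Finally, apply $\Pi_n^\perp$ to $G(w)y_j=\sigma_j(\sigma_j+a)^{-1}y_j$ and compare the coefficients of $w^m$. We obtain
\[
\Pi_n^\perp G_mv_j(0)=\frac{\gamma_j}{\gamma_j+a}\,(2\gamma_j)^m\,\Pi_n^\perp P_mv_j(0).
\]
The $v_j(0)$ form a basis of $\ran P_0$, so \eqref{eq:first} follows.
\end{proof}

\section{Error bounds for the Taylor-RBM}\label{sec:upper}

We treat a finite distance from the reference parameter in Section~\ref{subsec:finite}, and the limit $\mu\to0$ in Section~\ref{subsec:leading}.

\subsection{Non-asymptotic bounds}\label{subsec:finite}
For $j\le M$, put $\ell_j\coloneqq\lambda_*-\lambda_j(\mu)$. Whenever $\ell_j>\delta$, define
\[
\sigma_j\coloneqq\sqrt{\ell_j^2-\delta^2},\qquad
w_j\coloneqq\frac{\delta}{\ell_j+\sigma_j},\qquad
\varepsilon_j\coloneqq\frac{2w_j^{\,n+1}}{(1-w_j)^2}.
\]

\begin{theorem}[Chebyshev-type error bounds]\label{thm:finite}
Let $A$ be affine, let $j\le M$, and suppose that $\ell_j>\delta>0$.
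\begin{enumerate}
\item If the columns of $U\in\mathbb{C}^{N\times j}$ are orthonormal eigenvectors for the eigenvalues $\lambda_1(\mu),\dots,\lambda_j(\mu)$, then $\|\Pi_n^\perp U\|\le\varepsilon_j$.
\item If $\varepsilon_j<1$, then
\[
0\le\theta_j(\mu)-\lambda_j(\mu)\le(\ell_j+\delta)\Bigl(\frac{\varepsilon_j}{1-\varepsilon_j}\Bigr)^2 .
\]
\item If $j=M$ and $\varepsilon_M<1$, then $P(\mu)$ is defined and
\[
\|\Qrb(\mu)-P(\mu)\|\le\sqrt M\;\frac{1+w_M}{1-w_M}\;\frac{\varepsilon_M}{1-\varepsilon_M}.
\]
\end{enumerate}
\end{theorem}

Neither $N$, $d$ nor $\|A_0\|$ enters these bounds. Since $\ell_j\ge\gamma-\delta$, the hypothesis $\ell_j>\delta$ holds whenever $2\delta<\gamma$.

\begin{proof}
Write $\ell,w,\varepsilon$ for $\ell_j,w_j,\varepsilon_j$, and take $a=\ell$ in \eqref{eq:G}. By \eqref{eq:joukowski} and \eqref{eq:filter}, the columns of $U$ satisfy $u_i=(1+\ell/\sigma_i)G(w_i)u_i$. Hence
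\[
U=\sum_{k\ge0}G_kU\Omega_k,\qquad
\Omega_k\coloneqq\diag\bigl((1+\ell/\sigma_i)\,w_i^k\bigr)_{i\le j}.
\]
Let $E\coloneqq\sum_{k>n}G_kU\Omega_k$. By Lemma~\ref{lem:range}, $\ran(U-E)\subseteq\V_n$.

To estimate $E$, put $L\coloneqq\diag(\ell_1,\dots,\ell_j)\ge\ell I$ and $\kappa\coloneqq1+\delta/\ell$. From $BU=-UL-\delta XU$, we get $\|BUc\|\le\kappa\|Lc\|$ for all $c$. Therefore
\[
(U^*|B|U)^2\le U^*B^2U\le\kappa^2L^2,\qquad\text{and so}\qquad U^*|B|U\le\kappa L .
\]
Lemma~\ref{lem:coeff} now gives, for $k\ge1$,
\[
\bigl\|(|B|+\ell I)^{1/2}G_kU\Omega_k\bigr\|
\le\kappa^{1/2}\max_{i\le j}\,\ell_i^{1/2}(1+\ell/\sigma_i)\,w_i^k .
\]
The maximum is attained at $i=j$, because $w_i\le w$, $\sigma_i\ge\sigma_j$ and $\ell_iw_i=\delta(1+w_i^2)/2$. Furthermore,
\[
1+\frac{\ell}{\sigma_j}=\frac{2}{1-w^2},\qquad
\kappa=\frac{(1+w)^2}{1+w^2}\le(1+w)^2 .
\]
Summing over $k>n$, we arrive at
\begin{equation}\label{eq:E}
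\bigl\|(|B|+\ell I)^{1/2}E\bigr\|\le\ell^{1/2}\varepsilon .
\end{equation}
In particular, $\|\Pi_n^\perp U\|\le\|E\|\le\varepsilon$, which proves (1).

For (2), let $H\coloneqq A(\mu)-\lambda_j(\mu)I=B+\ell I+\delta X$. For all $x$,
\[
\|Hx\|\le\|(|B|+\ell I)x\|+\delta\|x\|\le\kappa\,\|(|B|+\ell I)x\| .
\]
Hence $H\le H_+\le|H|\le\kappa(|B|+\ell I)$. Note also that $H_+U=0$. For $x=(U-E)c$ with $\|c\|=1$, we conclude from \eqref{eq:E} that
\[
x^*Hx\le(Ec)^*H_+(Ec)\le\kappa\ell\varepsilon^2,\qquad\|x\|\ge1-\varepsilon .
\]
Thus $\ran(U-E)$ is a $j$-dimensional subspace of $\V_n$, and the min--max principle yields (2).

For (3), we have $\lambda_{M+1}(\mu)-\lambda_M(\mu)\ge\ell_M-\delta>0$. Let $Q$ be any orthogonal projector of rank $M$, and write $P=P(\mu)$. Since $Q-P=P^\perp Q-PQ^\perp$ and $HP\le0$,
\begin{equation}\label{eq:trace}
\tr A(\mu)(Q-P)=\tr H(Q-P)\ge(\ell_M-\delta)\tr P^\perp Q\ge(\ell_M-\delta)\|Q-P\|^2 .
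\end{equation}
The last step uses the identity $\|P^\perp Q\|=\|Q-P\|$ for orthogonal projectors of equal rank. For $Q=\Qrb(\mu)$, the left-hand side is $\sum_{i\le M}(\theta_i-\lambda_i)$. As $\ell_i\pm\delta=\delta(1\pm w_i)^2/(2w_i)$, the bound in (2) increases with $w_i$, so it is largest for $i=M$. The same identity gives $(\ell_M+\delta)/(\ell_M-\delta)=(1+w_M)^2/(1-w_M)^2$, and (3) follows.
\end{proof}

\begin{remark}[Beyond the radius of convergence]
Let $M=1$ and $P_0XP_0=0$. Then $\ell_1\ge\gamma$, so Theorem~\ref{thm:finite} gives geometric convergence for all $\delta<\gamma$. The perturbation series may already diverge for $\delta>\gamma/2$, as example \eqref{eq:twolevel} below shows for $\xi=0$.
\end{remark}

\subsection{Leading-order constants}\label{subsec:leading}

\begin{theorem}[A priori bounds with optimal constants]\label{thm:leading}
Let $A$ be affine and $n\in\mathbb{N}_0$. As $\mu\to0$, it holds that
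\begin{align}
\|\Qrb(\mu)-P(\mu)\|&\le2\Bigl(\frac{\delta}{2\gamma}\Bigr)^{n+1}+\bigO(|\mu|^{n+2}),\label{eq:leadP}\\
\theta_j(\mu)-\lambda_j(\mu)&\le4\gamma_j\Bigl(\frac{\delta}{2\gamma_j}\Bigr)^{2n+2}+\bigO(|\mu|^{2n+3})\qquad(j\le M).\label{eq:leadE}
\end{align}
In particular, the leading term of $\tr A(\mu)(\Qrb(\mu)-P(\mu))$ is at most $4M\gamma(\delta/2\gamma)^{2n+2}$.
\end{theorem}

In contrast to \eqref{eq:SZ}, there is no quasi-optimality factor and no sum over multi-indices. Theorem~\ref{thm:finite} gives \eqref{eq:leadP} only up to the factor $\sqrt M$. The next lemma removes this factor.

\begin{lemma}[Galerkin error for a Sylvester equation]\label{lem:sylv}
Let $C\ge0$ and $D\ge I$ be Hermitian, and let $\Pi$ be an orthogonal projector. Suppose that $\|\Gamma\|\le1$ and
\[
\Pi(CY+YD)=0,\qquad\Pi^\perp Y=\Pi^\perp(C+I)^{-1/2}\Gamma D^{-1/2}.
\]
Then $\|Y\|\le1$.
\end{lemma}

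\begin{proof}
Let $\widehat C$ be the compression of $C$ to $\ran\Pi$. Let $W$ be $(\widehat C+I)^{-1}$ on $\ran\Pi$ and zero on $\ran\Pi^\perp$. Define
\[
Z\coloneqq\bigl(I-W(C+I)\bigr)(C+I)^{-1/2}\Gamma .
\]
Then $\Pi(C+I)Z=0$. Since $W(C+I)W=W$, we also have
\begin{equation}\label{eq:Z}
ZZ^*\le(C+I)^{-1}-W\le I-W .
\end{equation}
The matrix $R\coloneqq ZD^{-1/2}-Y$ has its range in $\ran\Pi$ and solves
\[
\widehat CR+RD=\Pi Z(D-I)D^{-1/2}.
\]
Consequently, $R=\int_0^\infty e^{-t\widehat C}\,\Pi Z(D-I)D^{-1/2}e^{-tD}\dd t$.

For unit vectors $f$ and $x$, put
\[
f_t\coloneqq e^{-t(\widehat C+I/2)}\Pi f,\qquad
x_t\coloneqq(D-I)D^{-1/2}e^{-t(D-I/2)}x .
\]
Then $f^*Yx=(Z^*f)^*D^{-1/2}x-\int_0^\infty(Z^*f_t)^*x_t\dd t$, and hence
\[
|f^*Yx|^2\le\Bigl(\|Z^*f\|^2+\int_0^\infty\|Z^*f_t\|^2\dd t\Bigr)
\Bigl(\|D^{-1/2}x\|^2+\int_0^\infty\|x_t\|^2\dd t\Bigr).
\]
By \eqref{eq:Z}, the first factor is at most
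\[
1-f^*Wf+(\Pi f)^*(2\widehat C+I)^{-1}\Pi f\le1 .
\]
The second factor equals $x^*D(2D-I)^{-1}x\le1$, because
\[
\frac1\tau+\frac{(\tau-1)^2}{\tau(2\tau-1)}=\frac{\tau}{2\tau-1}\qquad\text{for }\tau\ge1.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:leading}]
Since $\ell_j=\gamma_j+\bigO(\delta)$ and $w_j=\delta/(2\gamma_j)+\bigO(\delta^2)$, estimate \eqref{eq:leadE} follows from Theorem~\ref{thm:finite}(2). Summing over $j$ and using $\gamma_j\ge\gamma$ gives the bound for the trace.

For \eqref{eq:leadP}, we divide $A$ by $\gamma$ and so assume $\gamma=1$. Both $P$ and $\Qrb$ are spectral projectors of isolated clusters, hence real-analytic near $0$. Their difference is $\bigO(|\mu|^m)$ by Theorem~\ref{thm:finite}(3). It suffices to bound its homogeneous Taylor term of degree $m$. This term vanishes if $\delta(\mu)=0$. Otherwise it equals $\delta^m\Delta$, where
\[
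(\Qrb-P)(s\mu/\delta)=s^m\Delta+\bigO(s^{m+1}).
\]
We must show that $\|\Delta\|\le2^{-n}$.

As in \cite[Sec.~3.3]{SZ26}, idempotency of the two projectors gives $P_0\Delta+\Delta P_0=\Delta$. So the Hermitian matrix $\Delta$ is off-diagonal, and $\|\Delta\|=\|Y\|$ for
\[
Y\coloneqq-\Delta|_{\ran P_0}:\ran P_0\to\ran P_0^\perp .
\]
The commutator relations $[A,P]=0$ and $\Pi_n[A,\Qrb]\Pi_n=0$ imply $\Pi_n[B,\Delta]\Pi_n=0$. On $\ran P_0\subseteq\V_n$, this reads $\Pi_n(CY+YD)=0$.

Moreover, $\Pi_n^\perp\Qrb=0$ gives $\Pi_n^\perp Y=\Pi_n^\perp P_m$ on $\ran P_0$. By \eqref{eq:first} with $a=1$,
\[
2^n\,\Pi_n^\perp Y=\Pi_n^\perp(C+I)^{-1/2}\Gamma D^{-1/2},
\]
where
\[
\Gamma\coloneqq\bigl[(C+I)^{1/2}P_0^\perp G_mD^{-1/2}\bigr]\bigl[\tfrac12(I+D^{-1})D^{-n}\bigr].
\]
The first bracket is a contraction by Lemma~\ref{lem:coeff}, and the second one because $D\ge I$. Finally, $\Pi_n$ leaves $\ran P_0^\perp$ invariant. Lemma~\ref{lem:sylv}, applied on this space to $2^nY$, gives $\|Y\|\le2^{-n}$.
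\end{proof}

\begin{remark}[Role of affinity]
Assumption \eqref{eq:family} cannot simply be dropped. For $A(\mu)=A_0+\mu^{n+1}X$ with $P_0^\perp XP_0\ne0$, we have $\V_n=\ran P_0$, and the projector error is of first order in $\delta$.
\end{remark}

\section{Extremal examples and lower bounds}\label{sec:lower}

This section shows that the preceding constants and rates are optimal, and then compares the Taylor-RBM with other approximations. All examples have one parameter. They become examples for any $d$ upon setting $A_2=\dots=A_d=0$.

\subsection{Model problem: a reflected random walk}
Fix $p\in(0,1]$. Let $K$ be the stochastic matrix on $\{0,\dots,m\}$ with
\[
K_{00}=1-p,\qquad K_{01}=p,\qquad K_{k,k\pm1}=\tfrac12\quad(0<k<m),\qquad K_{m,m-1}=1 .
\]
It is reversible for the weights $\pi_0=1/(2p)$, $\pi_m=1/2$ and $\pi_k=1$ otherwise. Hence $J\coloneqq\diag(\pi)^{1/2}K\diag(\pi)^{-1/2}$ is symmetric and tridiagonal, with $\|J\|=1$. Its off-diagonal entries are $b_k=(4\pi_{k-1}\pi_k)^{-1/2}$, $1\le k\le m$. In particular,
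\begin{equation}\label{eq:prod}
b_1\cdots b_m=2^{-n}\qquad\text{for }p=1 .
\end{equation}
Given $\gamma_1\ge\dots\ge\gamma_M=\gamma>0$, the model problem is
\begin{equation}\label{eq:model}
A(\mu)\coloneqq\bigoplus_{j=1}^M\bigl(-\gamma_je_0e_0^*+\mu J\bigr),\qquad\mu\in\mathbb{R},
\end{equation}
where $e_0,\dots,e_m$ is the standard basis. It has $\lambda_*=0$, $\delta=|\mu|$ and the prescribed gaps $\gamma_j$.

For small $\mu$, the lowest unit eigenvector $v$ of block $j$ is proportional to $(\ell I+\mu J)^{-1}e_0$ with $\ell=\gamma_j+\bigO(\mu)$. Choosing $v_0>0$, we read off from the Neumann series that
\begin{equation}\label{eq:v}
v_k(\mu)=b_1\cdots b_k\,(-\mu/\gamma_j)^k\,\bigl(1+\bigO(\mu)\bigr),\qquad0\le k\le m .
\end{equation}
A vector $f$ is orthogonal to $\V_n$ exactly when $P(\mu)f=\bigO(\mu^m)$. Since $v_k$ vanishes to exact order $k$, it follows that
\[
\V_n=\bigoplus_{j=1}^M\spanop\{e_0,\dots,e_n\}.
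\]

\subsection{Sharpness of the error bounds}

\begin{theorem}[Attainment of the constants]\label{thm:attained}
For all $n$, $M$ and $\gamma_1\ge\dots\ge\gamma_M>0$, the family \eqref{eq:model} with $p=1$ gives equality in \eqref{eq:leadP}, and in \eqref{eq:leadE} for every $j\le M$.
\end{theorem}

\begin{proof}
By \eqref{eq:prod} and \eqref{eq:v},
\begin{equation}\label{eq:proj}
\|\Qrb(\mu)-P(\mu)\|\ge\|\Pi_n^\perp P(\mu)\|=2\Bigl(\frac{|\mu|}{2\gamma}\Bigr)^m+\bigO(|\mu|^{m+1}).
\end{equation}
For small $\mu$, both $\lambda_j$ and $\theta_j$ belong to block $j$, as blocks with equal gaps coincide. The unit Ritz vector $\tilde v$ of this block satisfies \eqref{eq:v} for $k\le n$, by the same Neumann series. Its residual is $(A(\mu)-\theta_jI)\tilde v=\mu b_m\tilde v_ne_m$. Multiplying by $v^*$ gives
\[
(\theta_j-\lambda_j)\,v^*\tilde v=-\mu b_m\tilde v_nv_m
=4^{-n}\gamma_j(\mu/\gamma_j)^{2m}\bigl(1+\bigO(\mu)\bigr).
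\]
Since $v^*\tilde v=1+\bigO(\mu)$, this is equality in \eqref{eq:leadE}.
\end{proof}

We turn to a fixed distance from the reference parameter. For fixed $M$ and $0<q<1$, let $\mathcal{E}_n(q)$ be the supremum of $\|\Qrb(\mu)-P(\mu)\|$ over all affine families, of any size, and all $\mu$ with $2\delta(\mu)\le q\gamma$.

\begin{theorem}[Exact worst-case rate]\label{thm:rate}
Fix $M\ge1$.
\begin{enumerate}
\item For every $n$ and $w\in(0,1)$, there are an affine family and a parameter $\mu$ with $w_1=\dots=w_M=w$ and
\[
\|\Qrb(\mu)-P(\mu)\|\ge\|\Pi_n^\perp P(\mu)\|\ge\sqrt{(1-w^2)/2}\;w^{n+1}.
\]
\item For every $q\in(0,1)$,
\[
\lim_{n\to\infty}\mathcal{E}_n(q)^{1/n}=\rho(q)\coloneqq\frac{1-\sqrt{1-q}}{1+\sqrt{1-q}} .
\]
\end{enumerate}
\end{theorem}

By (1) and \eqref{eq:trace}, the dependence on $n$ is optimal in all parts of Theorem~\ref{thm:finite}. The range of $q$ in (2) cannot be enlarged, since the gap may close when $2\delta=\gamma$.

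\begin{proof}
Take \eqref{eq:model} with all gaps equal to $\gamma$ and $\mu=\delta>0$. Let $\ell=\delta\cosh\phi$ with $\phi>0$, which corresponds to $w=e^{-\phi}$. Rows $1,\dots,m$ of the eigenvalue equation $(\ell I+\delta J)v=\gamma v_0e_0$ determine $v$ up to a factor:
\[
v_k=(-1)^k\sqrt{\pi_k}\,\cosh\bigl((m-k)\phi\bigr).
\]
Row $0$ then reads
\begin{equation}\label{eq:secular}
\gamma=\ell+(1-p)\delta-p\,\delta\,\frac{\cosh(n\phi)}{\cosh(m\phi)} .
\end{equation}
If \eqref{eq:secular} holds, then $-\ell<-\delta\le\lambda_{M+1}(\mu)$, so $\lambda_1(\mu)=\dots=\lambda_M(\mu)=-\ell$. We have $v_m^2=1/2$, $\pi_k\le1/p$ and $\cosh(k\phi)\le w^{-k}$. Therefore
\begin{equation}\label{eq:lowerw}
\|\Pi_n^\perp P(\mu)\|^2=\frac{v_m^2}{\|v\|^2}\ge\frac p2\,(1-w^2)\,w^{2m}.
\end{equation}
For (1), take $p=1$ and define $\gamma$ by \eqref{eq:secular}. It is positive because $\ell>\delta$.

For (2), note that $\rho(q)$ is the value of $w$ that corresponds to $\ell/\delta=2/q-1$. In any family with $2\delta\le q\gamma$, we have $\ell_M\ge\gamma-\delta$, and so $w_M\le\rho(q)$. Theorem~\ref{thm:finite}(3) yields $\limsup_n\mathcal{E}_n(q)^{1/n}\le\rho(q)$.

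Conversely, fix $p$ and take $\delta=q\gamma/2$ in the model problem. Its lowest eigenvalue $-\ell$ satisfies $\ell\ge\gamma-\delta>\delta$. Hence \eqref{eq:secular} holds, and it gives $\ell\le\gamma-\delta+2p\delta$. Thus $w$ tends to $\rho(q)$ as $p\downarrow0$, uniformly in $n$. Take $n$-th roots in \eqref{eq:lowerw}, let $n\to\infty$, and then let $p\downarrow0$.
\end{proof}

\subsection{Limits for other approximations}
One might try to improve on \eqref{eq:leadP} by replacing the Rayleigh--Ritz step, for instance by Pad\'e resummation of the derivatives. For a pencil $A_0+\mu X$, we call
\[
A_0,\qquad P^{(0)},\dots,P^{(n)},\qquad\Pi_nX\Pi_n
\]
the \emph{offline data of order $n$}. They determine the outputs of both the Taylor-RBM and PT.

\begin{theorem}[Minimax optimality]\label{thm:data}
For all $n$, $M$ and $\gamma_1\ge\dots\ge\gamma_M>0$, there are three pencils with these gaps, with $\|X\|\le1$ and with identical offline data of order $n$, such that the following holds as $\mu\to0$.
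\begin{enumerate}
\item Every matrix has distance at least $2(|\mu|/2\gamma)^{n+1}-\bigO(|\mu|^{n+2})$ from one of the three projectors $P(\mu)$.
\item For each $j\le M$, two of the three eigenvalues $\lambda_j(\mu)$ differ by
\[
4\gamma_j(|\mu|/2\gamma_j)^{2n+2}+\bigO(|\mu|^{2n+3}).
\]
\end{enumerate}
\end{theorem}

So among all procedures that use only these data, linear or not, the Taylor-RBM has the smallest worst-case constant for the projector. Its constants in \eqref{eq:leadE} are the smallest possible for guaranteed upper bounds on the eigenvalues. Arbitrary estimates of the eigenvalues can gain at most a factor of two.

\begin{proof}
Take \eqref{eq:model} with $p=1$ and replace $b_m$ by $\eta b_m$, where $\eta\in\{1,0,-1\}$. Below, $A$, $P$, $\Qrb$ and $\Pi_n$ refer to $\eta=1$, and $\Sigma\coloneqq\Pi_n-\Pi_n^\perp$.

The pencil for $\eta=-1$ is $\Sigma A\Sigma$, and the one for $\eta=0$ is the average of the other two. Hence all three have $\|X\|\le1$, the same $A_0$ and the same compression to $\V_n$. For small $\mu$, their target projectors are $P$, $\Qrb$ and $\Sigma P\Sigma$. These agree up to $\bigO(\mu^m)$, so the offline data coincide.

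We have
\[
\|P-\Sigma P\Sigma\|\ge2\|\Pi_n^\perp P\,\Pi_n\|\ge2\|\Pi_n^\perp P\|-2\|\Pi_n^\perp P\|^2 .
\]
Now (1) follows from \eqref{eq:proj} and the triangle inequality. The target eigenvalues for $\eta=0$ are the Ritz values for $\eta=1$, so (2) follows from Theorem~\ref{thm:attained}.
\end{proof}

The other possibility is to change the space. For a pencil, one has $\dim\V_n\le Mm$, because $\V_n$ is spanned by the ranges of $P^{(k)}P_0$ with $k\le n$ \cite[Sec.~3.3]{SZ26}. The benchmark on $[-h,h]$ is therefore the Kolmogorov width
\[
\mathfrak{d}(h)\coloneqq\min_{\dim\W\le Mm}\ \max_{|\mu|\le h}\|\Pi_\W^\perp P(\mu)\| ,
\]
where $\Pi_\W$ is the orthogonal projector onto $\W$.

\begin{theorem}[Worst-case width of a short interval]\label{thm:width}
For every pencil $A_0+\mu X$ with $\|X\|\le1$ and gap $\gamma$,
\[
\mathfrak{d}(h)\le4\Bigl(\frac{h}{4\gamma}\Bigr)^{n+1}+\bigO(h^{n+2})\qquad\text{as }h\downarrow0 .
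\]
Equality holds for \eqref{eq:model} with $p=1$ and all gaps equal to $\gamma$.
\end{theorem}

This is $2^{-n}$ times the bound \eqref{eq:leadP} at $\delta=h$. It is the familiar gain of Chebyshev interpolation over Taylor expansion.

\begin{proof}
Let $\W$ be spanned by the ranges of $P(\mu)P_0$ at the $m$ zeros of $T_m(\mu/h)$. The divided differences of $P(\mu)P_0$ of order $k\le m$ at points of $[-h,h]$ equal $P^{(k)}P_0+\bigO(h)$. For $k\le n$, this shows that $\|\Pi_\W^\perp\Pi_n\|=\bigO(h)$. The remainder in Newton's interpolation formula then gives
\[
\|\Pi_\W^\perp P(\mu)P_0\|\le2^{-n}h^m\bigl(\|\Pi_n^\perp P^{(m)}\|+\bigO(h)\bigr)\qquad(|\mu|\le h).
\]
By \eqref{eq:leadP}, $\|\Pi_n^\perp P^{(m)}\|\le2(2\gamma)^{-m}$. Since $P(\mu)-P_0=\bigO(h)$, removing $P_0$ from the left-hand side costs only a factor $1+\bigO(h)$. This proves the upper bound.

For the model problem, $\ran P(\mu)=\mathbb{C}^M\otimes v(\mu)$ with $v$ as in \eqref{eq:v}. Let $\W$ be optimal and let $x_i\coloneqq\cos(i\pi/m)$ for $0\le i\le m$. By a dimension count, there are $c_0,\dots,c_m\in\mathbb{C}^M$ with $\sum_i\|c_i\|=1$ such that
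\[
y\coloneqq\sum_ic_i\otimes v(hx_i)\perp\W .
\]
Then $\|y\|=\|\Pi_\W^\perp y\|\le\mathfrak{d}(h)=\bigO(h^m)$. Put $z_k\coloneqq\sum_ix_i^kc_i$. The component of $y$ along $e_k$ is
\[
b_1\cdots b_k\,(-h/\gamma)^k\bigl(z_k+\bigO(h)\bigr),
\]
so $z_k=\bigO(h)$ for $k<m$. Inverting the Vandermonde system gives $c_i=\omega_iz_m+\bigO(h)$, where $\omega_i\coloneqq\prod_{l\ne i}(x_i-x_l)^{-1}$. Moreover, $\sum_i|\omega_i|=\sum_i\omega_iT_m(x_i)=2^n$, the leading coefficient of $T_m$. Hence $\|z_m\|=2^{-n}+\bigO(h)$. The component along $e_m$ now yields
\[
\mathfrak{d}(h)\ge\|y\|\ge4^{-n}(h/\gamma)^m\bigl(1-\bigO(h)\bigr).\qedhere
\]
\end{proof}

\subsection{Comparison with classical perturbation theory}
Let $\Qpt(\mu)$ be the spectral projector of the degree-$n$ Taylor polynomial of $P$ that belongs to its $M$ eigenvalues near $1$. For a pencil $A_0+\mu X$, it is proved in \cite[Sec.~3.4]{SZ26} that $\Qpt-P$ vanishes to order $m$ and that its coefficient of $\mu^m$ has norm $\|P_0^\perp P^{(m)}P_0\|$.

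Let $c_n^{\mathrm{pt}}$ be the supremum of $\gamma^m\|P_0^\perp P^{(m)}P_0\|$ over all pencils with $\|X\|\le1$ and a lowest cluster of size $M$. By Theorems~\ref{thm:leading} and~\ref{thm:attained}, the corresponding constant of the Taylor-RBM is $c_n^{\mathrm{rb}}=2^{-n}$.

\begin{proposition}[Worst-case gain over PT]\label{prop:PT}
For all $n$ and $M$,
\[
\frac25\,\frac{4^n}{\sqrt{n+1}}\le\frac{c_n^{\mathrm{pt}}}{c_n^{\mathrm{rb}}}\le\frac{4^n}{\sqrt{n+1}} .
\]
\end{proposition}

\begin{proof}
The upper bound is the usual contour estimate \cite[Chap.~2, \S3]{Kat76}. We integrate the order-$m$ term of the resolvent expansion along the vertical line through the middle of the gap. This gives
\[
\|P^{(m)}\|\le\frac1{2\pi}\int_{\mathbb{R}}\Bigl(\frac{\gamma^2}4+t^2\Bigr)^{-\frac{m+1}2}\dd t
=\Bigl(\frac2\gamma\Bigr)^m\frac1\pi\int_0^{\pi/2}\cos^n\varphi\dd\varphi
\le\Bigl(\frac2\gamma\Bigr)^m\frac1{2\sqrt m}.
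\]
The last step holds for $n=0,1$, and follows in general from Wallis' recursion and $(n+1)(n+3)\le(n+2)^2$.

For the lower bound, take $M$ copies of
\begin{equation}\label{eq:twolevel}
\frac\gamma2\begin{pmatrix}-1&0\\0&1\end{pmatrix}
+\mu\begin{pmatrix}\xi&\sqrt{1-\xi^2}\\\sqrt{1-\xi^2}&-\xi\end{pmatrix},\qquad\xi\in[-1,1].
\end{equation}
With $z=2\mu/\gamma$, the off-diagonal entry of the projector is
\[
-\frac{z\sqrt{1-\xi^2}}{2\sqrt{1-2\xi z+z^2}}
=-\frac{\sqrt{1-\xi^2}}2\sum_{k\ge0}L_k(\xi)\,z^{k+1},
\]
where $L_k$ is the Legendre polynomial. We have $\int_{-1}^1L_n^2=2/(2n+1)$. The squared coefficients $k^2/(4k^2-1)$ of the orthonormal three-term recurrence are at most $1/3$, so $\int_{-1}^1\xi^2L_n^2\le\frac23\int_{-1}^1L_n^2$. Hence some $\xi$ satisfies
\[
(1-\xi^2)L_n(\xi)^2\ge\frac1{3(2n+1)}\ge\frac1{6m}.
\]
Altogether, $2^m/(5\sqrt m)\le c_n^{\mathrm{pt}}\le2^m/(2\sqrt m)$. Dividing by $2^{-n}$ completes the proof.
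\end{proof}

\begin{remark}[Rates at a finite distance]
The same proof shows that the worst-case convergence ratio of the Taylor series of $P$ is $q=2\delta/\gamma$. Passing from $q$ to $\rho(q)$ is the classical Chebyshev acceleration of a stationary iteration whose spectrum lies in $[0,q]$. For example, $\rho(0.5)\approx0.17$ and $\rho(0.99)\approx0.82$.
\end{remark}

\section{Conclusion and outlook}\label{sec:conclusion}

For the lowest cluster of an affine Hermitian family, we have determined the worst-case leading constants of the Taylor-RBM for every order and cluster size, as well as its worst-case rate for $2\delta<\gamma$. Although $\V_n$ is in general not a Krylov space, the constants are attained by examples in which it is one. The projector constant is optimal among all procedures that use the same offline data, and it is exponentially smaller than that of PT. These are statements about the worst case, and a particular family may converge much faster.

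Our argument uses that the target cluster lies at an end of the spectrum, so interior clusters remain open. We also do not know whether the factor $\sqrt M$, which is absent at leading order, can be removed from Theorem~\ref{thm:finite}(3).

\end{document}
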